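# Limits of Diversity in Sparse Networks: Mono-chromatic Robustness May Need $n-o(n)$ Colors, and Telling This from Five Is $\Sigma_2^p$-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghawash and Abbas showed that assigning types (colors) to nodes can make consensus resilient in a sparse network, provided all adversaries have the same type. They left open how to assign the colors efficiently. A 3-robust network on $n$ nodes becomes mono-chromatic robust if every node gets its own color, and it needs at least five colors. We show that this trivial assignment is asymptotically optimal in the worst case. First, we construct 3-robust networks with $O(n)$ links and chromatic number at most eight that need $n-O(\sqrt n)$ colors. Second, we prove that it is $\Sigma_2^p$-hard to distinguish 3-robust networks for which five colors suffice from those that need $n-o(n)$, even with at most $n^{1+\varepsilon}$ links. Finally, for the $F$-total model with $F\ge2$, we prove the same hardness for three versus $n^{1-\varepsilon}$ colors, on $(2,2)$-robust networks with at most $6n$ links. There, too few colors make the protocol of Ghawash and Abbas fail even without an adversary.

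## 1. Introduction

Agents that reach consensus by local averaging can be misled by a few compromised neighbors. The usual defense is to discard extreme values before averaging. It works when the network is robust in the sense of LeBlanc et al. (2013), and the number of links this requires grows with the number of adversaries.

Ghawash and Abbas (2019) proposed to spend node types instead of links. Nodes receive colors, and an attacker can compromise nodes of only one color. Their protocol, RCP-C, then tolerates any number of malicious nodes on suitably colored sparse graphs. Each color is a separate hardware or software implementation, so the approach is useful only if few colors suffice and one can find out where to put them. For their strongest local condition, mono-chromatic robustness, they proved that five colors are necessary, and they stated an upper bound by the chromatic number for a class of 3-robust graphs. They named efficient color assignment as future work.

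This paper shows that, in the worst case, one can do almost no better than to give every node its own color. The contributions are:

- We construct 3-robust graphs with $O(n)$ edges that need $n-O(\sqrt n)$ colors to become mono-chromatic robust. They also disprove the chromatic number bound.
- We prove that it is $\Sigma_2^p$-hard to tell whether a 3-robust graph needs five colors or more than $n-n^{1-\delta}$, for a constant $\delta>0$. Thus the trivial approximation ratio $n/5$ is optimal up to a factor $1-o(1)$ unless $\mathrm P=\mathrm{NP}$.
- For the $F$-total model with $F\ge 2$, we prove the same hardness with a gap of three versus $n^{1-\varepsilon}$ colors. This result concerns the behavior of RCP-C itself.

Two earlier results are closest to ours. Zhang et al. (2015) proved that testing $r$-robustness is coNP-complete. Our graphs are guaranteed to pass that test, so the difficulty lies in choosing the colors. Mitra et al. (2020) proved that allocating colors is NP-complete for *strong* robustness, a related condition from state estimation. We know of no earlier inapproximability result for the conditions studied here. For comparison, the chromatic number is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman, 2007), but it can be approximated within $o(n)$ (Halldórsson, 1993).

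We borrow three ideas. Encoding an assignment as a cut with few crossing edges at each node follows Chvátal (1984) and Zhang et al. (2015). Hiding an existential witness in a code, so that the opponent must refute every decoded candidate, follows Umans (1999). Our decoder uses the algebraic method of Parvaresh and Vardy (2005) and Guruswami and Rudra (2008). The main new ingredient is a code that can be decoded from a short list of *equalities* between its positions.

Section 2 describes the model. Section 3 states the lower bound on the number of colors, and Section 4 the hardness results. Section 5 presents the constructions, and Section 6 concludes. The proofs are in the appendices.

## 2. Network Model and Problem Formulation

A network is a simple undirected graph with $n\ge2$ nodes. A *coloring* gives each node a color, and adjacent nodes may share a color. For a node $v$ in a set $S$, its *outside neighbors* are its neighbors that are not in $S$.

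*Threat models.* All adversaries have the same, unknown, color. There are at most $F$ of them in the network ($F$-total model) or in each neighborhood ($F$-local model). A malicious node may send any value, but sends the same value to all its neighbors.

*Normal nodes.* Under RCP-C with parameter $F$, a node looks at the $F$ largest neighbor values that exceed its own, or at all of them if there are fewer. Among these it discards those whose sender has the same color as the sender of the largest one. It treats smaller values symmetrically. It then moves to a convex combination of its own value and the remaining ones.

The following definitions are due to Ghawash and Abbas (2019).

**Definition 1** (*$r$-robustness with coloring*). A colored graph is *$r$-robust with coloring* if, for any disjoint nonempty sets $S_1,S_2$, some node of $S_1$ or $S_2$ has at least $r$ outside neighbors or has outside neighbors of three colors. It is *mono-chromatic robust* if a node of the second kind always exists.

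**Definition 2** (*$(r,s)$-robustness with coloring*). A node of $S$ is *$r$-valid* if it has at least $r$ outside neighbors or has outside neighbors of two colors. A colored graph is *$(r,s)$-robust with coloring* if any disjoint nonempty $S_1,S_2$ satisfy one of the following:

- all nodes of $S_1$, or all nodes of $S_2$, are $r$-valid;
- the two sets together have at least $s$ nodes that are $r$-valid;
- the two sets together have two $r$-valid nodes of different colors.

With one color, these are the usual $r$-robustness and $(r,s)$-robustness. For RCP-C with malicious adversaries, Ghawash and Abbas give $(F+1,F+1)$-robustness with coloring as the necessary and sufficient condition in the $F$-total model. They give $(2F+1)$-robustness with coloring as a sufficient condition in the $F$-local model. Mono-chromatic robustness implies the latter for every $F$.

### 2.1 Objective: Robustness with Few Colors

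Suppose all nodes have different colors. The graph is then mono-chromatic robust exactly when it is 3-robust. It is $(F+1,F+1)$-robust with coloring for every $F\ge1$ exactly when it is $(2,2)$-robust. Hence $n$ colors suffice on these two classes of graphs. We ask how many of them can be saved.

## 3. Networks That Need Almost $n$ Colors

**Theorem 3.1.** *For infinitely many $n$ there is a 3-robust graph with $n$ nodes and $(6+o(1))n$ edges such that:*

1. *its chromatic number is at most 8, and every neighborhood contains three pairwise adjacent nodes;*
2. *every coloring that makes it 4-robust with coloring, and hence every coloring that makes it mono-chromatic robust, uses $n-O(\sqrt n)$ colors.*

The proof is in Appendix B.1.

Theorem 5.4 of Ghawash and Abbas (2019) states that, for a 3-robust graph with a triangle in every neighborhood, the number of colors needed is at most the chromatic number. Theorem 3.1 shows that this is false. The gap in their argument is that the three outside neighbors supplied by 3-robustness need not be the three that form a triangle.

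Large degrees are unavoidable here. If the maximum degree is $\Delta$, a greedy coloring with $\Delta^2+1$ colors separates all nodes that have a common neighbor. Such a coloring makes any 3-robust graph mono-chromatic robust.

### 3.1 Example

In the $F$-total model, a graph that needs many colors is easy to find. Join a hub to every node of a path $v_1,\dots,v_{n-1}$, with $n\ge5$.

This graph is $(2,2)$-robust. To see this, assume the hub is not in $S_1$. If $S_1$ is the whole path, then $S_2$ consists of the hub, which is 2-valid. Otherwise $S_1$ has a 2-valid node, and either $|S_1|=1$ or $S_2$ has a 2-valid node too.

If $v_i$ and $v_j$ share a color for some $2\le i<j\le n-2$, the sets $\{v_1,\dots,v_i\}$ and $\{v_j,\dots,v_{n-1}\}$ violate $(3,3)$-robustness with coloring. So $F=2$ already requires $n-3$ colors.

## 4. Complexity of Color Assignment

One might still hope to find a good coloring whenever one exists. The next results rule this out. Recall that $\Sigma_2^p$ is the second level of the polynomial hierarchy and contains both NP and coNP. All reductions are deterministic polynomial-time many-one reductions.

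**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following cases are $\Sigma_2^p$-hard to distinguish, for 3-robust graphs with $n$ nodes and at most $n^{1+\varepsilon}$ edges.*

- *Yes: some coloring with five colors makes the graph mono-chromatic robust.*
- *No: no coloring with at most $n-n^{1-\delta}$ colors makes it even 5-robust with coloring.*

**Theorem 4.2.** *For every $0<\varepsilon<1$, the following cases are $\Sigma_2^p$-hard to distinguish, for $(2,2)$-robust graphs with $n$ nodes and at most $6n$ edges.*

- *Yes: some coloring with three colors makes the graph $(F+1,F+1)$-robust with coloring for every $F\ge1$.*
- *No: for every coloring with at most $n^{1-\varepsilon}$ colors and every $F\ge2$, the graph is not $(F+1,F+1)$-robust with coloring. Moreover, RCP-C with parameter $F$ fails to reach consensus from some initial state, even if all nodes are normal.*

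The proofs are in Appendices B.2 and B.3. Theorem 4.1 concerns sufficient graph conditions, so its No case does not assert that the protocol fails.

### 4.1 Consequences

**Corollary 4.3.**

1. *Fix $F\ge2$. It is $\Sigma_2^p$-complete to decide whether five colors can make a graph mono-chromatic robust. The same holds for five colors and $(2F+1)$-robustness with coloring, and for three colors and $(F+1,F+1)$-robustness with coloring.*
2. *Suppose a polynomial-time algorithm makes every Yes graph of Theorem 4.1 5-robust with coloring using at most $n-n^{1-\delta}$ colors. Then $\mathrm P=\mathrm{NP}$. The same follows if it makes every Yes graph of Theorem 4.2 $(3,3)$-robust with coloring using at most $n^{1-\varepsilon}$ colors.*
3. *If an algorithm as in part 2 exists with access to an NP oracle, then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.*

The proof is in Appendix B.4.

Mono-chromatic robustness needs at least five colors (Ghawash and Abbas, 2019, Theorem 5.3). Giving each node its own color therefore has approximation ratio at most $n/5$. By part 2, no polynomial-time algorithm has ratio $(1-\eta)n/5$ on all large graphs for a fixed $\eta>0$, unless $\mathrm P=\mathrm{NP}$. By part 3, free robustness tests do not change this unless the polynomial hierarchy collapses.

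## 5. Construction and Properties of the Hard Networks

The construction has three parts. The first turns a violation of robustness into a satisfying assignment of a formula. The second lets a small formula test equalities between the colors of many nodes. The third recovers a hidden string from such equalities.

### 5.1 Graphs That Encode a Formula

Fix a threshold $\tau\in\{2,3\}$, and call $1,\dots,2\tau-1$ the *standard colors*. The nodes defined below carry standard colors, which we use when we exhibit a good coloring. The lower bounds apply to arbitrary colorings.

**Definition 3** (*Clusters and rules*). A *cluster* consists of a *kernel*, which is a clique with one node of each standard color, and further nodes that are adjacent to the whole kernel. Adding a node to a cluster includes adding these edges. Distinct clusters are disjoint.

The *rule* $X\Rightarrow Y\vee Z$, for clusters $Y,Z\ne X$, is the following gadget. For each standard color $i$ and each set $J$ of $\tau$ standard colors, add to $X$ a new *head* of color $i$. Join it to $\tau$ new *tails* that have the colors in $J$. One tail is added to $Y$ and the others to $Z$. We allow $Y=Z$.

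Let $\Phi$ be a 3-CNF formula, with repeated literals allowed. The graph $H_\tau(\Phi)$ has two clusters $K$ and $R$, a cluster $P(\lambda)$ for each literal $\lambda$, and a cluster $D$ for each clause. Its rules are:

- $K\Rightarrow P(a)\vee P(\neg a)$ and $R\Rightarrow P(a)\vee P(\neg a)$, for each variable $a$;
- $K\Rightarrow P(\lambda_1)\vee D$ and $D\Rightarrow P(\lambda_2)\vee P(\lambda_3)$, for each clause $\lambda_1\vee\lambda_2\vee\lambda_3$ with cluster $D$;
- $X\Rightarrow K\vee R$, for each cluster $X\ne K,R$.

This graph has $O(|\Phi|)$ nodes and edges.

**Definition 4** (*Traps*). A node of a set $S$ is *exposed* if it has outside neighbors of at least $\tau$ colors. For a color $c$, the set $S$ is a *$c$-trap* if it has an unexposed node and all its exposed nodes have color $c$. For $\tau=3$ we always take $c$ to be a color that no node has. A trap *owns* a cluster if it contains an unexposed node of its kernel.

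For $\tau=3$, the absence of two disjoint traps is exactly mono-chromatic robustness. For $\tau=2$, suppose that no color $c$ admits two disjoint $c$-traps. Then the graph is $(F+1,F+1)$-robust with coloring for every $F\ge1$. Indeed, exposed nodes are valid, so two sets that violate Definition 2 are $c$-traps for a common $c$.

**Lemma 5.1.**

*(a) Given a satisfying assignment of $\Phi$, the clusters can be split into two sides as follows. Side 1 contains $K$ and the clusters of true literals, and side 2 contains $R$ and the clusters of false literals. Every node of $H_\tau(\Phi)$ has at most $\tau-1$ neighbors on the other side, and kernel nodes have none.*

*(b) Extend $H_\tau(\Phi)$ by any new nodes and edges, possibly adding nodes to clusters. Color the result so that the original nodes have their standard colors. Then, for $c$-traps:*

1. *A trap with an unexposed node in a cluster owns that cluster.*
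2. *If $S$ owns $X$, then $X\setminus S$ has at most $\tau-1$ colors. Disjoint traps never own the same cluster.*
3. *If two disjoint traps each own a cluster, they can be named $S_1,S_2$ so that, for some satisfying assignment, $S_1$ owns $K$ and the clusters of true literals, and $S_2$ owns $R$ and the clusters of false literals.*

The proof is in Appendix A.1.

### 5.2 Testing Colors with Few Extra Nodes

Let $U$ be a set of *free nodes*, which have no standard color. Take three partitions of $U$, and call their parts the *lines* of directions 1, 2 and 3. Take also a family of subsets of $U$, called *windows*. Suppose that the variables of $\Phi$ include a separate variable $o_L$ for each line $L$ and $a_W$ for each window $W$.

The graph $G(\Phi)$ is obtained from $H_3(\Phi)$ and $U$ as follows.

- For each line $L$ of direction $i$, add a *line node* of standard color $i$ to $P(\neg o_L)$. Join it to all nodes of $L$.
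- For each window $W$, add to $K$ three pairwise adjacent *monitors* of standard colors 1, 2, 3. Join each monitor to all nodes of $W$ and to its own *control node*. The control nodes have standard color 5 and are added to $P(\neg a_W)$.

Under an assignment, $L$ is *selected* if $o_L$ is true, and $W$ is *active* if $a_W$ is true. Let $T$ be the set of free nodes whose three lines are all selected.

**Lemma 5.2.**

*(a) Color $U$ without using color 5, and give all other nodes their standard colors. Suppose that under every satisfying assignment, $T\cap W$ has at least two colors for some active $W$. Then $G(\Phi)$ is mono-chromatic robust.*

*(b) Let $r\ge4$, and color $G(\Phi)$ arbitrarily. Suppose that under some satisfying assignment, every $T\cap W$ has fewer than $r$ nodes and at most two colors, and for active $W$ it consists of two nodes of the same color. Then $G(\Phi)$ is not $r$-robust with coloring.*

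The proof is in Appendix A.2.

### 5.3 A Code That Is Decodable from Equalities

A direct encoding of truth values by colors cannot give a large gap. The common refinement of two five-colorings has at most 25 colors and separates every pair that either of them separates. It could therefore play both values of every variable. We need an encoding in which a few equalities, almost anywhere, leave only a short list of candidates.

Let $h\ge64$ be a power of two, and put
$$q=h^{64},\qquad Q=q^4,\qquad \rho=q/h .$$

**Definition 5** (*Certificates*). A *position* is a pair $(\alpha,\nu)$, where $\alpha\in\{1,\dots,q-1\}$ is its *block* and $\nu\in\{0,1\}^h$ is its *name*. A *bundle* consists of $Q$ pairs $(u_j,v_j)$ formed from $2Q$ distinct positions, with all $u_j$ in one block and all $v_j$ in one block, possibly the same. A *certificate* consists of $\rho$ bundles such that no block is used by two of them.

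**Lemma 5.3.** *There are maps $\chi_x$ from positions to $\{0,1\}$, one for each $x\in\{0,1\}^h$, with the following property. Given any certificate $\Pi$, a deterministic algorithm computes in time $h^{O(1)}$ the set*
$$\operatorname{List}(\Pi)=\{x:\ \chi_x(u)=\chi_x(v)\text{ for every pair }(u,v)\text{ of }\Pi\}.$$

The proof is in Appendix A.3.

Each block encodes one symbol of an outer code, and different blocks have different densities of ones. Equalities between two blocks then force one of their symbols to be atypical. The decoding time does not depend on how many positions we use as nodes. This is why the free nodes can make up almost the whole network.

## 6. Conclusions

Some sparse 3-robust networks need $n-O(\sqrt n)$ colors to become mono-chromatic robust. Among networks for which five colors suffice, no polynomial-time algorithm can always save even a constant fraction of the $n$ trivial colors, unless $\mathrm P=\mathrm{NP}$. In the $F$-total model, three colors are hard to tell from $n^{1-\varepsilon}$. These are asymptotic worst-case results, and the exponent $\delta$ we obtain is very small. They show that useful guarantees for color assignment must rely on more than sparsity, for instance on bounded degree or on the freedom to design the graph. We do not know whether the gap in Theorem 4.2 can be widened to three versus $n-o(n)$.

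## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 5.1

(a) Put the cluster of a clause on side 1 if $\lambda_2\vee\lambda_3$ is true, and on side 2 otherwise. In every rule $X\Rightarrow Y\vee Z$, the cluster $X$ is then on the same side as $Y$ or $Z$. So each head has at most $\tau-1$ tails on the other side. Each tail has one neighbor outside its cluster, and kernel nodes have none.

(b) We use two facts. At least $\tau$ standard colors differ from $c$. Also, a node of a $c$-trap whose color is not $c$ is unexposed.

*Item 1.* Let $v\in S\cap X$ be unexposed. If $v$ is in the kernel, we are done. Otherwise $v$ is adjacent to $\tau$ kernel nodes of distinct colors other than $c$. One of them lies in $S$, and it is unexposed.

*Item 2.* An unexposed kernel node is adjacent to all other nodes of $X$, so $X\setminus S$ has at most $\tau-1$ colors. Hence $S$ contains at least $\tau$ of the $2\tau-1$ kernel nodes, and two owners must intersect.

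*Item 3.* We first show that if $S$ owns $X$ and $X\Rightarrow Y\vee Z$ is a rule, then $S$ owns $Y$ or $Z$. By item 2, at least $\tau\ge2$ standard colors are absent from $X\setminus S$. Choose one of them, $i\ne c$, and choose $J$ with $c\notin J$. The head for $(i,J)$ lies in $S$ and is unexposed, so one of its tails lies in $S$. That tail is unexposed, and item 1 applies.

By the rules $X\Rightarrow K\vee R$, each of the two traps owns $K$ or $R$. By item 2, we may name them so that $S_1$ owns $K$ and $S_2$ owns $R$. For every variable $a$, each trap owns one of $P(a)$ and $P(\neg a)$, and they own different ones. Call a literal true if $S_1$ owns its cluster. The two rules for each clause show that this assignment satisfies $\Phi$. ∎

### A.2 Proof of Lemma 5.2

(a) Suppose there are two disjoint traps. Since $\tau=3$, they have no exposed nodes. A trap that contains a free node must contain one of its three line nodes, and every node that is not free lies in a cluster. So each trap owns a cluster. Take $S_1,S_2$ and the assignment from Lemma 5.1(b).

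The nodes of selected lines and the control nodes of active windows lie in clusters owned by $S_2$. By items 1 and 2, none of them is in $S_1$. A node of $T$ has three such line nodes, of distinct colors, so $T\cap S_1=\emptyset$.

Choose an active $W$ such that $T\cap W$ has at least two colors. As $S_1$ owns $K$, it contains one of the three monitors of $W$. This monitor sees two colors in $T\cap W$ and color 5 on its control node, all outside $S_1$. It is therefore exposed, a contradiction.

(b) Split the clusters, including their added nodes, as in Lemma 5.1(a). Let $S_1$ consist of side 1 and $U\setminus T$. Let $S_2$ consist of side 2 without the nodes of selected lines. These sets are disjoint and nonempty. We count the outside neighbors of their nodes.

- A head or a tail has at most two.
- A kernel node has at most one, namely a line node of its cluster.
- A control node has at most one, namely its monitor.
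- The node of an unselected line has none, since that line misses $T$.
- A node of $U\setminus T$ has at most two, since all monitors and at least one of its line nodes are in $S_1$.
- A monitor of an inactive window $W$ has the outside neighbors $T\cap W$.
- A monitor of an active window has three, of which two share a color.

No node has $r$ outside neighbors or outside neighbors of three colors. ∎

### A.3 Proof of Lemma 5.3

*The code.* Let $\gamma$ generate the multiplicative group of $\mathbb F_q$. Let $f_x\in\mathbb F_q[\xi]$ be the polynomial of degree less than $h$ whose coefficients are the bits of $x$. The *symbol* of block $\alpha$ is
$$s_\alpha(x)=\big(f_x(\gamma^{\alpha}),f_x(\gamma^{\alpha+1}),\dots,f_x(\gamma^{\alpha+19})\big)\in\mathbb F_q^{20}.$$
Identify $\mathbb F_q^{20}$ with $\mathbb F_Q^{5}$ through binary representations. The two fields and $\gamma$ can be found by exhaustive search in time $h^{O(1)}$.

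Let $I_\alpha$ consist of the first $\alpha Q/q$ elements of $\mathbb F_Q$ in binary order. For a position $u=(\alpha,\nu)$, let $g_u\in\mathbb F_Q[\xi]$ be the polynomial of degree less than $h$ whose coefficients are the bits of $\nu$. For $y=(y_0,\dots,y_4)\in\mathbb F_Q^5$, define
$$\psi_u(y)=\mathbf 1\Big[\sum_{j=0}^3 y_j\,g_u(y_4)^j\in I_\alpha\Big],\qquad \chi_x(u)=\psi_u(s_\alpha(x)).$$

The maps $\psi_u$ use standard polynomial hashing (Wegman and Carter, 1981). Take at most four distinct positions in block $\alpha$, and let $y$ be uniformly random. Their values $g_u(y_4)$ are distinct except with probability at most $6h/Q$. Conditioned on any $y_4$ for which they are distinct, the bits $\psi_u(y)$ are independent with mean $\alpha/q$, because a Vandermonde matrix has full rank.

*Atypical symbols.* Consider a bundle with $u_j$ in block $\alpha$ and $v_j$ in block $\beta$. To block $\alpha$ we attach functions $\zeta_1,\dots,\zeta_Q$ of $y$ and a number $\theta$.

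- If $\alpha\ne\beta$, let $\zeta_j=\psi_{u_j}$ and $\theta=\alpha/q$. Attach the functions $\psi_{v_j}$ and the number $\beta/q$ to block $\beta$ in the same way.
- If $\alpha=\beta$, let $\zeta_j=\mathbf 1[\psi_{u_j}\ne\psi_{v_j}]$ and $\theta=2(\alpha/q)(1-\alpha/q)$. Note that $\theta\ge1/q$.

Let $\bar\zeta$ be the average of the $\zeta_j$. For $i\ne j$, the product $(\zeta_i-\theta)(\zeta_j-\theta)$ involves at most four positions. It has conditional mean zero when their values $g_u(y_4)$ are distinct, and its absolute value is always at most one. Hence
$$\mathbb E(\bar\zeta-\theta)^2\le \frac1Q+\frac{6h}{Q}\le\frac{7h}{Q}.$$
Call $y$ *atypical* for the block if $|\bar\zeta(y)-\theta|\ge 1/(2q)$. By Markov's inequality, each block used by $\Pi$ has at most $(28hq^2/Q)\,q^{20}=28hq^{18}$ atypical values. Let $\Lambda\subseteq\mathbb F_q^{21}$ be the set of points $(\gamma^\alpha,y)$ such that $\Pi$ uses block $\alpha$ and $y$ is atypical for it. Then
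$$|\Lambda|\le 2\rho\cdot 28hq^{18}=56q^{19}<q^{20},$$
and $\Lambda$ can be computed by enumeration.

Now let $x\in\operatorname{List}(\Pi)$. For a bundle with $\alpha\ne\beta$, the two averages, evaluated at $s_\alpha(x)$ and $s_\beta(x)$, are equal. The corresponding numbers $\theta$ differ by at least $1/q$, so one of these two symbols is atypical. For a bundle with $\alpha=\beta$, we have $\bar\zeta(s_\alpha(x))=0$, so $s_\alpha(x)$ is atypical. Different bundles use different blocks. Therefore
$$(\gamma^\alpha,s_\alpha(x))\in\Lambda\quad\text{for at least }\rho\text{ values of }\alpha.\tag{1}$$

*Interpolation.* The rest follows Guruswami and Rudra (2008). Put $e=h^{61}$, so that $e^{21}>q^{20}>|\Lambda|$. By linear algebra, we find a nonzero polynomial $A(\xi,Y_0,\dots,Y_{19})$ over $\mathbb F_q$ that vanishes on $\Lambda$ and has degree less than $e$ in each variable. For $x\in\operatorname{List}(\Pi)$, the polynomial
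$$A\big(\xi,f_x(\xi),f_x(\gamma\xi),\dots,f_x(\gamma^{19}\xi)\big)$$
has degree less than $21eh=21q/h^2<\rho$. By (1) it has at least $\rho$ roots, so it is zero.

*Root finding.* The polynomial $\xi^{q-1}-\gamma$ is irreducible over $\mathbb F_q$ (Guruswami and Rudra, 2008, Lemma 3.5 of the arXiv version). In the field $\mathbb K=\mathbb F_q[\xi]/(\xi^{q-1}-\gamma)$, every $f\in\mathbb F_q[\xi]$ satisfies $f(\xi)^q=f(\xi^q)=f(\gamma\xi)$. Thus $f_x$ is a root in $\mathbb K$ of
$$A^*(Y)=A(\xi,Y,Y^q,\dots,Y^{q^{19}}).$$
Since $e<q-1$, distinct monomials in $Y_0,\dots,Y_{19}$ become distinct powers of $Y$, and nonzero coefficients stay nonzero in $\mathbb K$. So $A^*$ is nonzero and has degree less than $q^{20}$.

The roots of a nonzero polynomial over a finite field of characteristic two can be found deterministically, in time polynomial in its degree and the logarithm of the field size (Berlekamp, 1970). Here that time is $h^{O(1)}$. We keep the roots of the form $f_x$ and test each against the pairs of $\Pi$. This gives exactly $\operatorname{List}(\Pi)$. ∎

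## Appendix B. Proofs of the Main Results

We turn circuits into 3-CNF formulas in the usual way, with one variable for each input and each gate. The size grows by a constant factor. The satisfying assignments correspond to the accepted inputs, with every gate at its correct value.

In $\mathbb Z_b^2$, the lines of the three directions are the sets on which the first coordinate, the second coordinate, or their sum is constant. We use the following fact.

**Fact B.** *If the selected lines are exactly those that meet a set of at most two points, then $T$ equals that set.*

Indeed, the set is contained in $T$. Conversely, if $w\in T$, two of the three lines through $w$ contain the same point of the set. Lines of different directions share only one point, so $w$ is that point.

### B.1 Proof of Theorem 3.1

Let $b\ge2$ be a power of two. Take $U=\mathbb Z_b^2$, with the single window $W=U$. A circuit reads two points $u,v$ in binary and accepts if they are distinct. It sets $a_W$ to true and selects the lines through $u$ or $v$. Converting $\log_2 b$ bits into $b$ indicator bits takes $O(b)$ gates, so the resulting formula $\Phi$ has size $O(b)$.

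Every free node has degree six. Hence $G(\Phi)$ has $n=b^2+O(b)$ nodes and $6b^2+O(b)$ edges. By Fact B, the sets $T$ arising from satisfying assignments are exactly the two-element subsets of $U$.

Give the free nodes distinct new colors. By Lemma 5.2(a), the graph becomes mono-chromatic robust, so it is 3-robust. In any coloring where two free nodes share a color, Lemma 5.2(b) applies with $r=4$. So 4-robustness with coloring needs at least $b^2=n-O(\sqrt n)$ colors.

A free node is adjacent to the triangle of monitors. Every other node is adjacent to at least four nodes of a kernel. Thus every neighborhood contains a triangle.

For a proper coloring, use five colors on the kernels. The remaining cluster nodes induce stars, isolated nodes, and one triangle with three pendant nodes, so three more colors suffice for them. The free nodes are independent and have no kernel neighbors, so they can reuse a kernel color. The chromatic number is at most 8. ∎

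### B.2 Proof of Theorem 4.1

*The source problem.* Deciding a sentence $\exists x\,\forall z\,\Theta(x,z)$, where $\Theta$ is a Boolean formula, is $\Sigma_2^p$-complete (Stockmeyer, 1976). Let $d$ be an integer depending only on $\varepsilon$, chosen below. Let $h$ be the least power of two that exceeds both the length of the sentence and a sufficiently large constant depending on $d$. Add dummy variables so that $x\in\{0,1\}^h$, and put $b=h^d$.

Call a certificate $\Pi$ *refuted* if for every $x\in\operatorname{List}(\Pi)$ there is a $z$ that makes $\Theta(x,z)$ false. By Lemma 5.3, a circuit of size $h^{O(1)}$ can check this when given $\Pi$ and one string $z$ for each list entry. The exponent does not depend on $d$. The definition gives two properties.

- **(Y)** If $\forall z\,\Theta(x^*,z)$ holds, every refuted certificate has a pair $(u,v)$ with $\chi_{x^*}(u)\ne\chi_{x^*}(v)$.
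- **(N)** If the sentence is false, every certificate is refuted.

*The graph.* In each of the $q-1$ blocks take $M=q^7b^2$ positions, indexed by $\{1,\dots,q^7\}\times\mathbb Z_b^2$. For large $h$ these indices fit into the $h$-bit names. These positions form $U$. Each copy of $\mathbb Z_b^2$ is a *cell* and carries its own lines. The windows are the unions of one or two cells.

A certificate on $U$ is *spread* if no cell meets two of its pairs. Let $\Phi$ encode the following circuit. It reads $\Pi$ and the strings $z$, and accepts if $\Pi$ is a spread certificate on $U$ that is refuted by these strings. It selects the lines that contain a node of $\Pi$. For each pair of $\Pi$, it activates the window formed by the one or two cells of that pair, and it activates no other windows.

Under a satisfying assignment, each cell has at most two nodes of $\Pi$. By Fact B, $T$ is the set of nodes of $\Pi$. Every window meets at most two pairs. For an active window $W$, the set $T\cap W$ is exactly the pair that activated it.

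*Size.* There are at most $3bq^8$ lines and $q^{16}$ windows. Each of their variables is computed by $h^{O(1)}$ gates, and each free node lies in at most $q^8$ windows. So there is a constant $C$, independent of $d$, such that $G(\Phi)$ has $n\le|U|+bh^C$ nodes and at most $nh^C$ edges.

Choose $d\ge\max\{C+1,\,C/\varepsilon\}$. Since $n\ge|U|\ge b^2$, there are at most $n^{1+\varepsilon}$ edges, and
$$n\le|U|+|U|/h,\qquad n\le h^{2d+513}.$$
Put $\delta=1/(4d+1026)$. Then $n^\delta\le\sqrt h\le h/6$. The graph can be built in polynomial time.

*The graph is 3-robust.* Give the free nodes distinct new colors. Every satisfying assignment has an active window, and its pair has two colors. By Lemma 5.2(a), the graph is mono-chromatic robust under this coloring, and hence 3-robust.

*Yes case.* Suppose $\forall z\,\Theta(x^*,z)$ holds. Give each free node $u$ the color $1+\chi_{x^*}(u)$, and give the other nodes their standard colors. By (Y), Lemma 5.2(a) applies. So five colors suffice.

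*No case.* Suppose the sentence is false, and take any coloring with at most $n-n^{1-\delta}$ colors. As $|U|=(q-1)M$, this number is at most
$$n-\frac{6n}{h}\le|U|-\frac{5|U|}{h}\le|U|-4\rho M .$$
A color that appears on $m$ free nodes yields at least $(m-1)/2$ disjoint pairs. So $U$ contains a family of $2\rho M$ disjoint pairs, each of a single color.

We build a spread certificate from this family, one bundle at a time. Suppose fewer than $\rho$ bundles have been chosen. Their blocks meet at most $2(\rho-1)M$ pairs, so at least $2M$ pairs avoid these blocks. At least $2M/q^2=2q^5b^2$ of those pairs use the same two blocks, or the same single block. Choose among them greedily. After each choice, delete all pairs that meet a cell of the chosen pair, which removes at most $2b^2$ pairs. We can therefore choose $Q\le q^5$ pairs, and they form the next bundle.

Cells lie inside blocks, so the resulting certificate is spread. By (N) it is refuted, and it gives a satisfying assignment. Each of its pairs has a single color. Thus every $T\cap W$ has at most four nodes and at most two colors, and for active $W$ it is a pair of one color. Lemma 5.2(b) with $r=5$ completes the proof. ∎

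### B.3 Proof of Theorem 4.2

Use the source problem, the parameters $h$ and $b=h^d$, and properties (Y) and (N) from Appendix B.2, with a new choice of $d$.

*The graph.* In each of the blocks $1,\dots,\rho$, take $Q$ disjoint cells of $b$ positions each. Choosing one pair from every cell gives a certificate. Let $U_1,U_2,U_3$ be three disjoint copies of this set of positions. Their elements are the free nodes.

Let $\Phi$ encode a circuit that reads one such certificate in each copy and checks, using further inputs $z$, that all three are refuted. For each free node $u$, a separate variable $o_u$ states that $u$ occurs in the certificate of its copy.

Start from $H_2(\Phi)$ and add each free node $u$ to the cluster $P(\neg o_u)$. For each cell of each copy, add to $K$ three monitors of standard colors 1, 2, 3, and join them to all nodes of the cell.

Each kernel has three nodes and three edges, and every other node has three edges to its kernel. The remaining edges number one per tail and three per free node. So there are at most $6n$ edges. Also, $n\le bh^C$ for a constant $C$ independent of $d$. Choose $d$ with $(d+C)(1-\varepsilon)<d$. Then $n^{1-\varepsilon}<b$.

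*Robustness and the Yes case.* Give the nodes that are not free their standard colors. Color the free nodes in one of two ways:

1. with distinct new colors;
2. if $\forall z\,\Theta(x^*,z)$ holds, by $\chi_{x^*}$ on each $U_j$, using the two standard colors other than $j$.

In both cases, every color is absent from some copy. Moreover, every refuted certificate in any copy has a pair of two colors. In the second case this is (Y).

Suppose there are two disjoint $c$-traps. Every node lies in a cluster, so each trap owns a cluster. Take $S_1,S_2$ and the assignment from Lemma 5.1(b). Choose a copy in which $c$ is absent, and a pair $(u,v)$ of two colors in its certificate.

The cluster $P(\neg o_u)$ is owned by $S_2$. If $u$ were in $S_1$, it would be unexposed, because its color is not $c$. Then $S_1$ would own this cluster too, which is impossible. Hence $u\notin S_1$, and likewise $v\notin S_1$.

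Since $S_1$ owns $K$, it contains at least two of the three monitors of the cell of $u$ and $v$. Both are exposed, and one of them has a color other than $c$. This is a contradiction.

Thus both colorings make the graph $(F+1,F+1)$-robust with coloring for every $F\ge1$. For $F=1$ this condition does not depend on the colors, so the first coloring shows that the graph is always $(2,2)$-robust. The second coloring proves the Yes case.

*No case.* Suppose the sentence is false and fewer than $b$ colors are used. Choose two nodes of the same color in every cell. By (N), these choices extend to a satisfying assignment. Split the clusters as in Lemma 5.1(a). Let $S_1$ be side 1, and let $S_2$ be side 2 without the chosen free nodes.

Heads, tails and kernel nodes have at most one outside neighbor. Free nodes that were not chosen lie in $S_1$ and have none. Each monitor has exactly two, and they share a color. So for $F\ge2$ no node of $S_1$ or $S_2$ is $(F+1)$-valid, and Definition 2 is violated.

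Finally, run RCP-C with $F\ge2$ and no adversary. Start with the value $0$ on $S_1$, the value $1$ on $S_2$, and $1/2$ elsewhere. All values stay in $[0,1]$. While all of $S_1$ holds $0$, a node of $S_1$ has at most two neighbors with larger values, and they share a color. It discards them and keeps the value $0$. In the same way, $S_2$ keeps the value $1$. Consensus is never reached. ∎

### B.4 Proof of Corollary 4.3

Each problem in part 1 asks whether there is a coloring such that all pairs of sets pass a polynomial-time test. So it lies in $\Sigma_2^p$. Hardness follows from Theorems 4.1 and 4.2, since mono-chromatic robustness implies $(2F+1)$-robustness with coloring, which for $F\ge2$ implies 5-robustness with coloring.

For parts 2 and 3, take a sentence, build its graph, and run the assumed algorithm up to its time bound. Reject if it does not return a coloring within the stated number of colors. Otherwise, the procedure in the No case of Appendix B.2 or B.3 finds, in polynomial time, one or three certificates whose pairs each have a single color. Compute their lists by Lemma 5.3.

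If the sentence is true, the returned coloring has the stated robustness. The certificates then cannot all be refuted, since the No case argument would give two sets that violate it. So some listed $x$ satisfies $\forall z\,\Theta(x,z)$. If the sentence is false, no $x$ does.

Each listed $x$ can be checked with one NP query, which proves part 3. If $\Theta$ does not depend on $z$, no query is needed and the procedure decides satisfiability, which proves part 2. ∎
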